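# The Label Complexity of Actively Comparing Many Prediction Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many labels are needed, in the worst case, to choose among $k$ given models when the input distribution is known and labels can be queried. For zero-one loss ($r=1$) and for the losses $|f(x)-y|^r$ with fixed $r\ge1$, finding a model whose risk is within a factor $1+\varepsilon$ of the best, with probability $1-\delta$, takes

$$\Theta\!\left(\frac{k\ln(1/\delta)}{\varepsilon^{r}}+\frac{\ln(k/\delta)}{\varepsilon^{2}}\right)$$

labels for all $k\ge2$ and $\varepsilon,\delta\le1/10$. The only assumption on the labels is that the risks are finite. We also find the optimal order for ranking all models under zero-one, absolute, and squared loss. For zero-one loss and fixed $k$, the cost of selection is $(8+o(1))\ln(1/\delta)/\varepsilon^2$ as $\varepsilon,\delta\to0$, the same as for two models. Every sampling distribution fixed in advance loses a factor of order $k$ in this limit. The main tool is a rule that adapts the weights of a mixture of pairwise sampling distributions. For metric losses it gives unbiased estimates of all risk differences, with a variance bound whose leading term does not depend on the number of comparisons.

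## 1 Introduction

A practitioner who needs a predictive model can often choose among dozens of pre-trained candidates. Their predictions on the application data are cheap, but the labels needed to compare them are expensive. One label can inform many comparisons, but only if it is requested at an instance on which the relevant models disagree. It is therefore unclear how the labeling budget has to grow with the number of candidates.

Sawade, Landwehr, and Scheffer [18] treat the case of two models. They derive the instrumental distribution that asymptotically maximizes the power of a Wald test, and approximate the unknown label distribution in it by the models' own predictions. For $k$ models they name two objectives, selecting the best model and ranking all models. As a heuristic for both, they sample from the uniform mixture of the pairwise distributions.

This paper solves the selection problem up to constant factors, and the ranking problem for the standard losses. Accuracy is relative: risks within a factor $1+\varepsilon$ of each other need not be told apart. With a known input distribution and $\varepsilon,\delta\le1/10$, the optimal worst-case budgets have the following orders.

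| Loss | Selection | Ranking |
|---|---|---|
| zero-one, absolute | $\frac{k}{\varepsilon}\ln\frac1\delta+\frac1{\varepsilon^2}\ln\frac k\delta$ | $\left(\frac k\varepsilon+\frac1{\varepsilon^2}\right)\ln\frac{\min\{k,1/\varepsilon\}}{\delta}$ |
| squared | $\frac k{\varepsilon^2}\ln\frac1\delta$ | $\frac k{\varepsilon^2}\ln\frac1\delta$ |

In the first row, $k$ does not multiply $1/\varepsilon^2$. This requires adaptation: a procedure that picks its instances before seeing any label needs $\Omega(k\ln(1/\delta)/\varepsilon^2)$ labels. Our procedure still samples from a mixture of pairwise distributions, but it learns the weights. Its analysis rests on one observation. Once a reference model has been subtracted as a control variate, the weighted average of the normalized variances is bounded by a multiple of the reference risk, whatever the weights are. An online rule then turns this bound on the average into a bound on every comparison.

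Selection is agnostic active learning with a finite class and an output that must belong to the class. Guarantees for $A^2$ and IWAL [3, 5] multiply $1/\varepsilon^2$ by at least a disagreement coefficient, which can be of order $k$. Hanneke [9] discovered that such factors can be removed from the leading term for binary classification. His result covers infinite classes, but his learner may return a classifier outside the class. We return one of the given models, determine the remaining term without logarithmic slack, and cover regression, arbitrary metric label spaces, and ranking.

On a pool with deterministic labels, selection is also nearest-neighbor search with few coordinates of the query point revealed. Herold et al. [10], whose main concern is storage, read $O(k\ln(k/\delta)/(\varepsilon^3\delta^2))$ coordinates for the $\ell_1$ and $\ell_2$ distances and prove a lower bound of $\Omega(k)$. Tournaments of pairwise comparisons, which they also discuss, pay at least $1/\varepsilon^2$ labels per model. Practical selection strategies are developed in [14, 17], and exact certificates are studied in [16]. Importance distributions for several expectations are optimized in [4, 19], and Borsos et al. [6] learn mixture weights online for a single variance objective.

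We use several known devices. Imputed labels serve as control variates in active inference [20], and one variance constraint per hypothesis appears in [11]. Our potential function is the square-root regularizer of online learning [1, 2]. Distant labels are truncated in [10]. The selection procedure uses a knockout tournament [8] and median elimination [7].

Section 2 defines the problem. Section 3 presents the sampling rule and the upper bounds. Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Problem Setting

Let $p(x,y)=p(x)p(y|x)$ be a test distribution on $\mathcal X\times\mathcal Y$, and write $\mathbb E_p$ for expectation under it. The label space carries a metric $\rho$, and the loss is

$$\ell(y',y)=\rho(y',y)^r$$

for a fixed $r\ge1$. We call the loss *metric* if $r=1$. Zero-one loss, absolute loss, and edit distance are metric, and squared loss has $r=2$. We are given $k\ge2$ models $f_1,\dots,f_k:\mathcal X\to\mathcal Y$. Their risks, risk differences, and disagreements are

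$$R_j=\mathbb E_p\,\ell(f_j(x),y),\qquad \Delta_{ij}=R_i-R_j,\qquad D_{ij}=\mathbb E_p\,\ell(f_i(x),f_j(x)).$$

All risks are assumed finite, and $R^*=\min_jR_j$.

The marginal $p(x)$ is known; for example, it may be uniform on a pool of unlabeled instances. The disagreements can thus be computed without labels. A *procedure with budget $n$* chooses instances $x_1,\dots,x_n$ one at a time, possibly at random, and receives a fresh label $y_t\sim p(y|x_t)$ for each. Deterministic labels are a special case. The procedure is *non-adaptive* if its choice of instances does not depend on the labels.

A model is *acceptable* if $R_j\le(1+\varepsilon)R^*$. A ranking is acceptable if $R_i\le(1+\varepsilon)R_j$ whenever $f_i$ is listed before $f_j$. For a given loss, let $N_{\rm sel}(k,\varepsilon,\delta)$ be the smallest $n$ with the following property. For every $\mathcal X$, every $p(x)$, and every $k$ models, some procedure with budget $n$ returns an acceptable model with probability at least $1-\delta$ under every $p(y|x)$. Define $N_{\rm rank}$ in the same way for rankings, and $N_{\rm fix}$ for selection by non-adaptive procedures.

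Throughout, $C$, $c$, and the constants in asymptotic notation depend only on $r$. We write $(u)_+=\max\{u,0\}$.

## 3 Active Comparison of Many Models

Section 3.1 derives a sampling rule that controls the variances of many comparisons at once. Section 3.2 applies it to selection and ranking. Section 3.3 finds the exact leading constant for classification.

### 3.1 Adaptive Mixture Sampling

Let $f_0:\mathcal X\to\mathcal Y$ be a reference predictor that is fixed before sampling, such as a baseline model or a majority vote. Its risk $R_0$ is finite and need not be known.

**Theorem 1** (Simultaneous Variance Bound). *Let the loss be metric. Fix any $K$ pairs $(i,j)$ with $D_{ij}>0$, and let $0<\kappa\le1/10$. There is a procedure that, for every budget $n$ and every $p(y|x)$, returns unbiased estimates $\hat\Delta_{ij}$ for all $K$ pairs with*

$$\operatorname{Var}[\hat\Delta_{ij}]\le 4(1+7\kappa)\frac{D_{ij}R_0}{n}+\frac{8}{\kappa^5}\,\frac{K^2D_{ij}^2}{n^2}.\tag{1}$$

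For binary labels, the usual passive estimate has variance $(D_{ij}-\Delta_{ij}^2)/n$. The leading term of (1) replaces $D_{ij}$ by about $4R_0D_{ij}$, for all comparisons at the same time. Proposition 8 shows that the constant 4 cannot be lowered.

We describe the sampling rule in a form that also serves the case $r>1$. For $e=1,\dots,K$, let $a_e(x)\ge0$ be a known function with mean $D_e\in(0,\infty)$. We wish to estimate $\mathbb E_p\,g_e$ for known functions $g_e(x,y)$ that satisfy

$$|g_e(x,y)|\le M a_e(x),\qquad g_e(x,y)^2\le a_e(x)B(x,y).\tag{2}$$

Here $M>0$ is a known constant, and $B\ge0$ is an integrable function common to all $e$.

Algorithm 1 samples from a mixture of the distributions $p(x)a_e(x)/D_e$. When $a_e$ is the zero-one or squared loss between two predictions, these are the distributions called *active*$_{\ne}$ and *active*$_0$ in [18].

---

**Algorithm 1** Adaptive Mixture Sampling

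**input** Functions $a_e,g_e$; constants $M,\kappa$; budget $n$.

1. Set $V_e=U_e=0$ and $\tau_e=\kappa^{-5}K^2M^2D_e$ for all $e$.
2. For $t=1,\dots,n$:
   - Let $S=\sum_eV_e$ and $\theta=\kappa^2S/K^{3/2}$.
   - If $S=0$, let $\lambda_e=1/K$. Otherwise, find the unique $z>\max_eU_e$ for which the numbers $\omega_e=\theta^2/(z-U_e)^2$ sum to one, and let
     $$\lambda_e=\frac\kappa K+\kappa\frac{V_e}S+(1-2\kappa)\,\omega_e .$$
   - Let $h(x)=\sum_e\lambda_ea_e(x)/D_e$. Draw $x_t\sim p(x)h(x)$ and query $y_t$.
   - For each $e$, let $\xi_{t,e}=g_e(x_t,y_t)/h(x_t)$ and $\gamma_e=\xi_{t,e}^2/D_e$.
   - For each $e$ with $V_e\ge\tau_e$, add $\gamma_e$ to $U_e$. Then, for every $e$, add $\gamma_e$ to $V_e$.

**output** $\hat g_e=\frac1n\sum_t\xi_{t,e}$ and $Q_e=\sum_t\xi_{t,e}^2$.

---

The weights $\omega_e$ favor the comparisons with the largest accumulated variance. The other two parts of $\lambda_e$ keep the increments of $U_e$ small, even when the $D_e$ have very different magnitudes.

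**Lemma 2** (Balanced Variances). *Assume (2) and $0<\kappa\le1/10$. Then $\hat g_e$ is unbiased for $\mathbb E_p\,g_e$, and*

$$n^2\operatorname{Var}[\hat g_e]\le\mathbb E\,Q_e\le(1+7\kappa)\,nD_e\,\mathbb E_pB+2\kappa^{-5}K^2M^2D_e^2,\tag{3}$$

$$\sum_e\frac{\operatorname{Var}[\hat g_e]}{D_e}\le\frac{K\,\mathbb E_pB}{\kappa n}.\tag{4}$$

*Proof.* In every step $\lambda_e\ge\kappa/K$, so $g_e$ vanishes wherever $h$ does. Hence $\xi_{t,e}$ has conditional mean $\mathbb E_p\,g_e$ given the past. This proves unbiasedness. The centered increments are uncorrelated, which gives the first inequality of (3).

Let $W_t=\sum_e\lambda_e\gamma_e$ in step $t$. From (2) and $h\ge\lambda_ea_e/D_e$ we obtain

$$\gamma_e\le\frac{M^2D_e}{\lambda_e^2},\qquad W_t\le\frac{B(x_t,y_t)}{h(x_t)},\qquad\sum_e\gamma_e\le\frac K\kappa W_t.\tag{5}$$

The second inequality gives $\mathbb E\,W_t\le\mathbb E_pB$. At termination $Q_e=D_eV_e$, so the third inequality yields (4).

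For the remaining claim, consider the potential

$$\Phi(U,\theta)=\inf_{z>\max_eU_e}\left(z+\sum_e\frac{\theta^2}{z-U_e}\right).$$

It starts at zero and is always at least $\max_eU_e$. For $\theta>0$, the infimum is attained at the value $z$ used by the algorithm. We show that step $t$ raises $\Phi$ by at most $(1+7\kappa)W_t$.

*Change of $U$.* Suppose that $U_e$ is increased. Then $V_e\ge\tau_e>0$, so $S>0$ and $M^2D_e\le\kappa^5V_e/K^2$. The weight $\lambda_e$ is at least each of $\kappa V_e/S$, $\kappa/K$, and $\kappa\omega_e$. Therefore $\lambda_e^2\ge\kappa^2(V_e/S)\sqrt{\omega_e/K}$, and (5) gives

$$\gamma_e\le\frac{\kappa^3S}{K^{3/2}\sqrt{\omega_e}}=\kappa\,(z-U_e).$$

The same $z$ thus remains admissible after the update. The term with index $e$ grows by

$$\frac{\theta^2\gamma_e}{(z-U_e)(z-U_e-\gamma_e)}\le\frac{\omega_e\gamma_e}{1-\kappa}\le\frac{\lambda_e\gamma_e}{(1-\kappa)(1-2\kappa)}\le(1+5\kappa)\lambda_e\gamma_e .$$

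The change of $U$ therefore raises $\Phi$ by at most $(1+5\kappa)W_t$.

*Change of $\theta$.* For $s,d>0$, the Cauchy–Schwarz inequality gives

$$\frac{(\theta+d)^2}{s+\sqrt K d}\le\frac{\theta^2}{s}+\frac d{\sqrt K}.$$

Replacing $z$ by $z+\sqrt Kd$ shows that $\Phi(U,\theta+d)\le\Phi(U,\theta)+2\sqrt Kd$. In step $t$ we have $d=\kappa^2K^{-3/2}\sum_e\gamma_e$, so $2\sqrt Kd\le2\kappa W_t$ by (5).

It follows that $U_e\le(1+7\kappa)\sum_tW_t$ at termination. The difference $V_e-U_e$ consists of the increments made while $V_e<\tau_e$. Each of these is at most $K^2M^2D_e/\kappa^2\le\tau_e$, so $V_e-U_e\le2\tau_e$. Multiplying by $D_e$ and taking expectations proves (3). □

*Proof of Theorem 1.* For the pair $e=(i,j)$, let $a_e(x)=\rho(f_i(x),f_j(x))$. Suppressing the argument $x$, let

$$g_e=\big[\rho(f_i,y)-\rho(f_j,y)\big]-\big[\rho(f_i,f_0)-\rho(f_j,f_0)\big].$$

The mean of the second bracket requires no labels. We add it to $\hat g_e$ to obtain $\hat\Delta_{ij}$.

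By the triangle inequality, each bracket is at most $a_e$ in absolute value, so $|g_e|\le2a_e$. Grouping the terms by model instead gives $|g_e|\le2\rho(f_0,y)$. Hence (2) holds with $M=2$ and $B=4\rho(f_0,y)$, and (3) becomes (1). □

Although the sample is drawn adaptively, it supports tests that are valid at every sample size.

**Corollary 3** (Confidence Intervals). *In the setting of Theorem 1, fix one of the pairs $e=(i,j)$ and $\alpha\in(0,1)$. Let $H=2KD_{ij}/\kappa$, $G=1+\lceil\log_2n\rceil$, and $A=\ln(2G/\alpha)$. With probability at least $1-\alpha$,*

$$|\hat\Delta_{ij}-\Delta_{ij}|\le\frac{3\sqrt{Q_eA}+2HA}{n}.$$

*Proof.* We have $|\xi_{t,e}|\le H$, and $\exp(u-u^2)\le1+u$ for $|u|\le1/2$. For $|b|\le1/(2H)$, the conditional mean of $\exp(b\xi_{t,e}-b^2\xi_{t,e}^2)$ is therefore at most $\exp(b\,\mathbb E_p\,g_e)$. Consequently, $\exp(bn(\hat\Delta_{ij}-\Delta_{ij})-b^2Q_e)$ has mean at most one.

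Apply Markov's inequality to the $2G$ values $\pm b_m$, where $b_m=2^{-m}/(2H)$ and $0\le m<G$. With probability at least $1-\alpha$,

$$n|\hat\Delta_{ij}-\Delta_{ij}|\le b_mQ_e+A/b_m\quad\text{for all }m.$$

Let $b^*=\sqrt{A/Q_e}\in(0,\infty]$. Since $Q_e\le nH^2$, we have $b^*\ge b_{G-1}$. Use $b_0$ if $b^*\ge b_0$, and otherwise a grid value in $[b^*/2,b^*]$. □

The infimum of the levels $\alpha$ at which this interval excludes zero is a valid $p$-value for the hypothesis $R_i=R_j$; it is set to one if there is no such level. The expected width of the interval is controlled by (3).

### 3.2 Selection and Ranking

We now allow any $r\ge1$. Let $k_\varepsilon=\min\{k,\varepsilon^{-(2-r)_+}\}$. This equals $\min\{k,1/\varepsilon\}$ for metric losses and one for $r\ge2$.

**Theorem 4** (Sufficient Budgets). *For every metric $\rho$, every $r\ge1$, and all $k\ge2$, $0<\varepsilon\le1$, $0<\delta\le1/2$,*

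$$N_{\rm sel}\le C\left(\frac{k\ln(1/\delta)}{\varepsilon^r}+\frac{\ln(k/\delta)}{\varepsilon^2}\right),\qquad N_{\rm rank}\le C\left(\frac k{\varepsilon^r}+\frac1{\varepsilon^2}\right)\ln\frac{k_\varepsilon}\delta .$$

The proof uses the following estimation step. Given a reference $f_0$, call an estimate $\hat\Delta_j$ of $R_j-R_0$ *$\varepsilon$-accurate* if its error is at most $\varepsilon(R_j+R_0)$.

**Lemma 5** (Relative Accuracy). *Let a reference $f_0$, $K$ models, $0<\varepsilon\le1$, and an integer $m\ge1$ be given. A budget of $Cm(K\varepsilon^{-r}+\varepsilon^{-2})$ suffices to compute estimates $\hat\Delta_j$ whose probabilities $\pi_j$ of not being $\varepsilon$-accurate satisfy*

$$\pi_j\le4^{-m},\qquad\sum_j\pi_j\le4^{1-m}\min\{K,\varepsilon^{-(2-r)_+}\}.$$

*Proof.* Fix $j$ and let $T_j=R_j+R_0$. Write $u=\rho(f_j(x),f_0(x))$ and $v=\rho(f_0(x),y)$, and let $a_j=u^r$. By the triangle inequality, $D_j=\mathbb E_p\,a_j\le2^{r-1}T_j$. If $D_j=0$, the estimate zero is exact, so we may assume $D_j>0$.

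Let $\bar g_j=\ell(f_j(x),y)-u^r-v^r$, so that $R_j-R_0=D_j+\mathbb E_p\,\bar g_j$. Put $\mu=\min\{u,v\}$ and $\nu=\max\{u,v\}$. The loss $\ell(f_j(x),y)$ lies between $(\nu-\mu)^r$ and $(\nu+\mu)^r$. The mean value theorem then gives

$$|\bar g_j|\le c_r\,\mu\,\nu^{r-1},\qquad c_r=r2^r.$$

*Truncation.* Let $\eta=\varepsilon/(2^{r+1}c_r)$. Set $g_j=\bar g_j$ where $\mu\ge\eta\nu$, and $g_j=0$ elsewhere. On the discarded set, $|\bar g_j|\le c_r\eta(u^r+v^r)$. Hence

$$|\mathbb E_p\,g_j-\mathbb E_p\,\bar g_j|\le c_r\eta(D_j+R_0)\le\varepsilon T_j/2 .$$

Where $g_j\neq0$, we have $0<\mu\le u$ and $\nu\le\mu/\eta$. Therefore

$$|g_j|\le c_r\eta^{1-r}a_j,\qquad g_j^2\le c_r^2(\mu\nu)^r(\nu/\mu)^{r-2}\le c_r^2\eta^{-(r-2)_+}a_j\,v^r .$$

This is (2) with $M=c_r\eta^{1-r}$ and $B=c_r^2\eta^{-(r-2)_+}v^r$.

*One run.* Run Algorithm 1 with $\kappa=1/10$ and budget $n$. Let $\pi'_j$ be the probability that $D_j+\hat g_j$ is not $\varepsilon$-accurate. Chebyshev's inequality gives $\pi'_j\le4\operatorname{Var}[\hat g_j]/(\varepsilon T_j)^2$. Since $D_j\le2^{r-1}T_j$ and $R_0\le T_j$, the bounds (3) and (4) imply

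$$\pi_j'\le C\left(\frac{\varepsilon^{-\max\{2,r\}}}{n}+\frac{K^2\varepsilon^{-2r}}{n^2}\right),\qquad\sum_j\pi'_j\le\frac{CK\varepsilon^{-\max\{2,r\}}}{n}.$$

Take $n$ to be a sufficiently large constant multiple of $K\varepsilon^{-r}+\varepsilon^{-2}$. Then $\pi'_j\le1/16$ and $\sum_j\pi'_j\le\min\{K,\varepsilon^{-(2-r)_+}\}$.

*Repetition.* Let $\hat\Delta_j$ be the median over $2m-1$ independent runs. It is inaccurate only if at least $m$ runs are. Thus

$$\pi_j\le\binom{2m-1}{m}(\pi'_j)^m\le\pi'_j(4\pi'_j)^{m-1}\le4^{1-m}\pi'_j .\qquad\square$$

*Proof of Theorem 4.* Let $L=\ln(1/\delta)$. For $s\ge1$, let $m_s$ be the least integer with $4^{-m_s}\le\delta_s:=2^{-s}\delta/12$, so that $m_s\le CsL$. Every application of Lemma 5 uses fresh draws, and we condition on all earlier ones.

*Step 1: finding a reference.* Hold a knockout tournament. In round $s$, pair up the remaining models; an unpaired model advances. In each pair, take one model as the reference and apply Lemma 5 with $K=1$, $m=m_s$, and accuracy $1/(10s^2)$. The sign of the estimate decides the match.

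If the estimate is accurate, the winner's risk is at most $\exp(3/(10s^2))$ times the loser's. In each round we need accuracy only in the match of one best remaining model. Since $\sum_s3/(10s^2)<\ln2$, the champion $f_0$ satisfies $R_0\le2R^*$ with probability at least $1-\delta/12$. Round $s$ has at most $2^{1-s}k$ matches, so the cost is at most

$$C\sum_s2^{-s}k\,s^{2r+5}L\le CkL .$$

From now on, assume $R_0\le2R^*$. Suppose that $\hat\Delta_i$ and $\hat\Delta_j$ are $\varepsilon'$-accurate, where $\varepsilon'\le1/2$, and that $\hat\Delta_j\le\hat\Delta_i$. Then $R_j-R_i\le\varepsilon'(R_j+5R_i)$, and so

$$R_j\le\exp(7\varepsilon')R_i.\tag{6}$$

*Step 2: thinning the field.* Let $\Lambda=\ln(k/\delta)/L$, which lies in $(1,k]$, and let $J=\lceil\log_2\Lambda\rceil$. Start again with all $k$ models. In round $s=1,\dots,J$, apply Lemma 5 to the survivors with reference $f_0$, $m=m_s$, and accuracy $\varepsilon_s=\varepsilon/(40s^2)$. Keep the half, rounded up, with the smallest estimates.

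Let $f_i$ be a best survivor at the start of round $s$. By Markov's inequality, with probability at least $1-3\delta_s$ its estimate is accurate and fewer than half of all estimates are inaccurate. In that case some retained model has an accurate estimate. If $f_i$ is dropped, (6) applies to that model. The smallest surviving risk thus grows by a factor of at most $\exp(7\varepsilon_s)$.

Because $2^J\le2\Lambda\le2k$, at most $3k2^{-s}$ models survive round $s$. Using $J^6\le C2^J$, this step costs at most

$$C\sum_{s\le J}sL\left(\frac{2^{-s}k\,s^{2r}}{\varepsilon^r}+\frac{s^4}{\varepsilon^2}\right)\le C\left(\frac{kL}{\varepsilon^r}+\frac{\Lambda L}{\varepsilon^2}\right).\tag{7}$$

*Step 3: the final comparison.* At most $3k/\Lambda$ models remain. Apply Lemma 5 to them with accuracy $\varepsilon/40$. Some $m\le C\ln(k_\varepsilon/\delta)\le C\Lambda L$ makes all estimates accurate with probability at least $1-\delta/2$. Return the model with the smallest estimate. The cost again has the order of the right side of (7), and $\Lambda L=\ln(k/\delta)$.

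The three steps fail with total probability at most $\delta/12+\delta/4+\delta/2<\delta$. Otherwise the returned model has risk at most

$$\exp\!\Big(\frac{7\varepsilon}{40}\Big(1+\sum_ss^{-2}\Big)\Big)R^*\le\exp(\varepsilon/2)R^*\le(1+\varepsilon)R^* .$$

For ranking, omit Step 2, apply Step 3 to all $k$ models, and sort the estimates. By (6) the order is acceptable, and Lemma 5 gives the stated cost. □

For $r\ge2$, a knockout tournament at accuracy of order $\varepsilon$ already attains the selection bound. The adaptive weights matter for $r<2$.

### 3.3 The Leading Constant for Classification

For zero-one loss, further candidates are free to first order.

**Theorem 6** (Exact Leading Constant). *Consider zero-one loss on a set of at least two labels, and fix $k\ge2$. As $\varepsilon\to0$ and $\delta\to0$, at any relative speed,*

$$N_{\rm sel}(k,\varepsilon,\delta)=(8+o(1))\frac{\ln(1/\delta)}{\varepsilon^2}.$$

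*Proof. Upper bound.* Partition $\mathcal X$ into cells according to which models agree with each other. There are at most $k^k$ cells, and we ignore those of mass zero. Let $w_b$ be the mass of cell $b$, let $\beta_b$ be the smallest conditional error rate of any model in it, and let $v_b=\min\{1,4\beta_b\}$.

Within a cell, all losses are determined whenever the cell's best model is correct. The loss difference of any two models therefore has conditional variance at most $v_b$.

For a pair $(i,j)$, let $T=R_i+R_j$, and let $u$ be the sum of $w_b\beta_b$ over the cells where $f_i=f_j$. Where the two models disagree, at least one of them errs, so $T\ge D_{ij}+2u$. Hence, for every pair,

$$D_{ij}\sum_bw_bv_b\le D_{ij}(D_{ij}+4u)\le T^2 .\tag{8}$$

Fix $\gamma>0$ and put

$$L=\ln(k/\delta),\qquad\zeta=\varepsilon^{3/4},\qquad m=\lceil L\varepsilon^{-7/4}\rceil,\qquad N=(8+\gamma)L/\varepsilon^2 .$$

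Draw $m$ pilot examples from each cell, and let $\hat\beta_b$ be the smallest empirical error rate in the cell. By Hoeffding's inequality, $|\hat\beta_b-\beta_b|\le\zeta$ holds in all cells except with probability $2k^{k+1}\exp(-2L\varepsilon^{-1/4})$. For small $\varepsilon$ this is at most $\delta/k$. We condition on a successful pilot. The numbers $\hat v_b=\min\{1,4(\hat\beta_b-\zeta)_+\}$ then satisfy $v_b-8\zeta\le\hat v_b\le v_b$.

Next draw

$$n_b=m+\Big\lceil Nw_b\hat v_b\Big/\sum_{b'}w_{b'}\hat v_{b'}\Big\rceil$$

fresh examples from cell $b$, reading $0/0$ as zero. Estimate each risk by weighting its cell averages with $w_b$, and return a model with the smallest estimate. The budget is at most $N+k^k(2m+1)=(8+\gamma+o(1))L/\varepsilon^2$.

Let $f_i$ be a best model and $f_j$ an unacceptable one. Then $R_j-R_i>\varepsilon'T$ with $\varepsilon'=\varepsilon/(2+\varepsilon)$. By (8), the estimated difference has variance at most

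$$\sum_{b:\,f_i\ne f_j}\frac{w_b^2(\hat v_b+8\zeta)}{n_b}\le T^2\left(\frac1N+\frac{8\zeta}m\right).$$

It is a sum of independent terms that deviate from their means by at most $2T/m$. By Bernstein's inequality, it is nonpositive with probability at most

$$\exp\!\left(-\frac{\varepsilon'^2}{2/N+16\zeta/m+4\varepsilon'/(3m)}\right)=\exp\!\big(-(1+\gamma/8-o(1))L\big).$$

For small $\varepsilon$ this is at most $\delta/k$. A union bound over the pilot and the at most $k-1$ unacceptable models gives failure probability at most $\delta$. Since $\gamma$ is arbitrary and $L\sim\ln(1/\delta)$, the upper bound follows.

*Lower bound.* Take a single instance and models that are copies of the constants 0 and 1. If labels are fair coins, one of the two constants is returned with probability at least $1/2$. Let $P'$ be the label distribution under which that constant errs with probability $1/2+\varepsilon/4$. It is unacceptable under $P'$.

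Put $u=n\varepsilon^2/8$. Under fair coins, the log-likelihood ratio of fair coins to $P'$ has mean $(1+o(1))u$ and variance $(2+o(1))u$. With probability at least $3/4$, it exceeds its mean by at most two standard deviations. A change of measure gives

$$\delta\ge\tfrac14\exp\!\big(-(1+o(1))(u+2\sqrt{2u})\big).$$

Hence $u\ge(1-o(1))\ln(1/\delta)$. □

## 4 Lower Bounds

We now show that the rates of Section 3 are optimal, and we quantify the cost of fixing the sampling distribution in advance. The constructions use random labels.

### 4.1 Necessary Budgets

**Theorem 7** (Necessary Budgets). *Consider zero-one loss on at least two labels, with $r=1$, or the loss $|y'-y|^r$ on $\mathbb R$ with $r\ge1$. For all $k\ge2$ and $0<\varepsilon,\delta\le1/10$,*

$$N_{\rm rank}\ge N_{\rm sel}\ge c\left(\frac{k\ln(1/\delta)}{\varepsilon^r}+\frac{\ln(k/\delta)}{\varepsilon^2}\right),\qquad N_{\rm fix}\ge c\,\frac{k\ln(1/\delta)}{\varepsilon^2}.$$

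*If $r=1$, then also $N_{\rm rank}\ge c\,(k/\varepsilon)\ln\min\{k,1/\varepsilon\}$.*

Together with Theorem 4, this determines the order of $N_{\rm sel}$ for all $r\ge1$. It determines the order of $N_{\rm rank}$ for $r=1$ and for $r\ge2$. The term $\ln(k/\delta)/\varepsilon^2$ follows the known arguments of [5, 12]. The extra logarithm for ranking has a counterpart in subset selection for bandits [13].

*Proof.* The first model of an acceptable ranking is acceptable, so $N_{\rm rank}\ge N_{\rm sel}$.

We use the standard change-of-measure argument [15]. Let $\mathcal X$ be finite, and let $n_x$ count the queries at $x$. Suppose that an event has probability at least $1-\delta$ under a label distribution $P$ and at most $\delta$ under $P'$. The chain rule and the data processing inequality give

$$\sum_x\mathbb E_P[n_x]\,\mathrm{KL}(P_x\|P'_x)\ge(1-2\delta)\ln\frac{1-\delta}\delta\ge\frac12\ln\frac1\delta .\tag{9}$$

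All the losses in the theorem agree on $\{0,1\}$, so binary constructions apply to each of them.

*(a) The term $k\ln(1/\delta)/\varepsilon^r$.* Let $\mathcal X=\{1,\dots,k\}$ and $f_j(x)=\mathbf 1[x=j]$. Give instance 1 mass $(1-2\varepsilon)w$ and every other instance mass $w$. Under $P$ all labels are zero, and only $f_1$ is acceptable.

For $j\ge2$, obtain $P^j$ by making the label at $j$ nonzero with probability $\pi=(5\varepsilon)^r\le1/2$.

- For zero-one loss, the nonzero label is 1. Then $R_1=w(1+3\varepsilon)$ and $R_j=w(1-5\varepsilon)$.
- For real labels, it is $1/(5\varepsilon)$. Then $R_1=w(2-2\varepsilon)$ and $R_j\le w(1+(1-5\varepsilon)^r)\le w(2-5\varepsilon)$.

In both cases $f_1$ is unacceptable under $P^j$. The divergence at $j$ is $-\ln(1-\pi)\le2\pi$, so (9) gives $\mathbb E_P[n_j]\ge\ln(1/\delta)/(4\pi)$. Summing over $j\ge2$ proves the claim.

*(b) The term $\ln(k/\delta)/\varepsilon^2$.* Take one instance, copies of the constants 0 and 1, and Bernoulli labels with mean $1/2\pm\varepsilon$. The two cases have disjoint sets of acceptable models, and their divergence is at most $10\varepsilon^2$. By (9), $n\ge\ln(1/\delta)/(20\varepsilon^2)$.

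Next let $x$ be uniform on $\{0,1\}^k$, and let $f_j(x)$ be its $j$-th coordinate. Under $P^j$, the label equals $f_j(x)$ with probability $1/2+\varepsilon$. Then $R_j=1/2-\varepsilon$ and all other risks are $1/2$, so only $f_j$ is acceptable. If labels are fair coins, some $f_j$ is returned with probability at most $1/k$. The divergence from $P^j$ to fair coins is at most $4\varepsilon^2$ per label. Data processing therefore gives

$$4\varepsilon^2n\ge(1-\delta)\ln k-\ln2 .$$

The two bounds together yield the claimed term.

*(c) Non-adaptive procedures.* Let $m=\lfloor k/2\rfloor$, and give each point of $\{1,\dots,m\}\times\{0,1\}$ the same mass $w$. For each $i$, include the indicator functions of $\{(i,0)\}$ and of $\{(i,0),(i,1)\}$ as models. If $k$ is odd, repeat one model.

The expected query counts do not depend on the labels, so some point $(i,1)$ has expected count at most $n/m$. Let the label be 1 at $(i,0)$, Bernoulli with mean $1/2\pm\varepsilon$ at $(i,1)$, and 0 elsewhere. The two models of block $i$ have risks $w(1/2\pm\varepsilon)$ and $w(1/2\mp\varepsilon)$. Models of other blocks have risk at least $2w$. The two signs thus give disjoint acceptable sets, and (9) implies $10\varepsilon^2n/m\ge\frac12\ln(1/\delta)$.

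*(d) Ranking for $r=1$.* Let $m=\min\{\lfloor k/2\rfloor,\lfloor1/(2\varepsilon)\rfloor\}$. If $m<9$, then $\min\{k,1/\varepsilon\}<18$ and the claim follows from (a). Assume $m\ge9$.

Let $x$ be uniform on $\{1,\dots,k\}$ and $f_j(x)=\mathbf 1[x=j]$. Choose a uniformly random ordered list of $m$ distinct *marked* instances. Labels are Bernoulli with mean $2\varepsilon$ at marked instances and zero elsewhere. Then $kR_j=1+2m\varepsilon\le2$ for unmarked $j$, and $kR_j=1+2m\varepsilon-4\varepsilon$ for marked $j$. An acceptable ranking must therefore begin with exactly the marked models.

Attach to each list position the sequence of labels that its successive queries will receive. Let $T=\lceil4n/k\rceil$, and suppose that $m(1-2\varepsilon)^T\ge3$. With probability at least $1-\exp(-3)$, some sequence begins with $T$ zeros. Consider the first such position. Condition on all sequences, on the internal randomness of the procedure, and on the other $m-1$ marked instances. The remaining marked instance is then uniform on a set of more than $k/2$ candidates.

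Now consider the run in which all these candidates always return zero. It queries at most $k/4$ instances more than $T$ times. Unless the remaining marked instance is one of them, the actual run coincides with this run. Its output is acceptable for at most one candidate. Since $k\ge18$, the success probability is at most

$$\exp(-3)+\frac{k/4+1}{k/2}<\frac9{10}.$$

A procedure that meets the requirement must therefore have $m(1-2\varepsilon)^T<3$. As $1-2\varepsilon\ge\exp(-4\varepsilon)$, this gives $4n/k+1>\ln(m/3)/(4\varepsilon)$. The right side exceeds two, and $\ln(m/3)\ge\frac12\ln m$. Hence $n\ge k\ln m/(64\varepsilon)$, which proves the claim. □

### 4.2 Optimality of the Variance Bound

Finally, we show that the leading term of (1) cannot be improved, and that non-adaptive sampling misses it by a factor of order $K$.

**Proposition 8** (Necessary Variance). *Let $x$ be uniform on $\{1,\dots,K\}$, with binary labels, zero-one loss, $f_0\equiv0$, and $f_j(x)=\mathbf 1[x=j]$. Consider a procedure with budget $n$ whose estimates $\hat\Delta_{j0}$ are unbiased under every label distribution, and let $0<\eta<1$.*

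*(i) There are a label distribution with $R_0=\eta$ and an index $j$ such that $\operatorname{Var}[\hat\Delta_{j0}]\ge4(1-\eta)D_{j0}R_0/n$.*

*(ii) If the procedure is non-adaptive, there are a label distribution with $R_0=\eta/K$ and an index $j$ such that $\operatorname{Var}[\hat\Delta_{j0}]\ge4(1-\eta)KD_{j0}R_0/n$.*

*Proof.* Write $\eta_j=p(y=1|x=j)$. Then $D_{j0}=1/K$ and $\Delta_{j0}=(1-2\eta_j)/K$. The score for $\eta_j$ is a sum of martingale differences, one for each query at $j$. The Fisher information is therefore $\mathbb E[n_j]/(\eta_j(1-\eta_j))$. If $\eta_j=\eta$ and $\mathbb E[n_j]\le n/K$, the Cramér–Rao inequality gives

$$\operatorname{Var}[\hat\Delta_{j0}]\ge\frac{4\eta(1-\eta)}{Kn}.$$

For (i), set all label means to $\eta$ and choose $j$ with $\mathbb E[n_j]\le n/K$. For (ii), choose such a $j$ first, and then set $\eta_j=\eta$ and all other label means to zero. □

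## 5 Conclusion

We have determined the order of the worst-case number of labels needed to select one of $k$ models to relative accuracy $\varepsilon$, for a known input distribution and for zero-one and power losses. We have done the same for ranking under zero-one, absolute, and squared loss.

For classification at fixed confidence, an additional candidate adds only order $1/\varepsilon$ labels to the cost of selection, apart from its effect on a logarithm. Reaching this rate requires sampling weights that respond to the observed labels. For squared loss with unrestricted labels, rare large labels force a cost of order $1/\varepsilon^2$ per candidate.

The results have some limits. For ranking with $1<r<2$, our bounds differ by a factor of at most order $\ln\min\{k,1/\varepsilon\}$. The procedure behind the exact constant in Theorem 6 has a lower-order cost that grows rapidly with $k$, unlike the procedure of Theorem 4. We have not optimized the numerical constants of Algorithm 1 or evaluated it empirically.
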